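# WHY DOES THE VARIANCE SPLIT AT FORKS? A PRODUCT-RULE PROOF FOR TREE-STRUCTURED POLICY GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A tree-structured policy gradient estimator reuses each rollout in the baselines of many edges, so its terms are dependent. Anonymous (2026) showed that it is nevertheless unbiased and that its variance is an exact sum over forks. We give a simpler proof of this theorem under the same hypotheses. When the tree is drawn as a nested partition of the unit interval, the estimator becomes the integral of a reward function times a score function. Sampling one more chain adds one term to each factor, and the decomposition follows from the product rule. The argument also shows that branching decisions may depend on other branches without causing bias, provided each child count is fixed before the children are drawn.

## 1 INTRODUCTION

Leave-one-out policy gradients (Kool et al., 2019) compare each rollout's reward with the average over the others. Anonymous (2026) extends this construction to adaptively branching trees and computes the variance exactly. The difficulty is that a newly sampled branch changes the advantages of edges sampled earlier. The original proof tracks those changes by truncating values, baselines, advantages and gradients at arbitrary cuts, and then comparing the truncations at two cuts.

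We avoid this bookkeeping with two observations.

1. **The estimator is a single product** $\int_0^1 XY$. The step function $X$ holds the rewards, and $Y$ holds the scores together with the baseline weights.
2. **Siblings can be revealed one at a time.** Each then adds one term to $X$ and one to $Y$, and its interaction with earlier siblings is a conditionally i.i.d. sum.

Independent completions illustrate the first observation. Take $k$ completions with rewards $r_i$ and total scores $\Psi_i$, and let $\bar r_{-i}$ and $\bar\Psi_{-i}$ be the averages that omit index $i$. Then

$$\frac1k\sum_i (r_i-\bar r_{-i})\Psi_i=\frac1k\sum_i r_i(\Psi_i-\bar\Psi_{-i}).$$

The right side integrates a product over $k$ equal cells. The baseline now acts on the scores, through coefficients known before those scores are sampled. This remains possible on any tree, so no advantage ever has to be updated. The three terms of the product rule turn out to be the prefix-score, anchor-offset and chain terms of the variance formula.

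Section 3 states the theorem and the product formula, and Appendix A proves the theorem. The only outside results used are optional stopping and the $L^2$ martingale convergence theorem.

## 2 SETUP

We work in the model of Anonymous (2026) and keep its terminology.

**Rollouts, values and scores.** Fix a prompt $x$, a horizon $L$ and a parameter $\theta\in\mathbb R^d$. Actions and observations lie in standard Borel spaces. A *step* from a nonterminal history $s$ appends an action $A\sim\pi_\theta(\cdot\mid s)$ and an observation drawn from $P(\cdot\mid s,A)$. Its score is $\nabla_\theta\log\pi_\theta(A\mid s)$. A history becomes terminal after a terminating action or at length $L$, and then earns a reward $r$. Neither $P$ nor $r$ depends on $\theta$.

Let $\mathbb E_s$ refer to a rollout $S_0=s,S_1,\dots$ with scores $\psi_1,\psi_2,\dots$. Let $V(s)$ be its expected reward and $G(s)=\nabla_\theta V(s)$. On terminal histories, $V=r$ and $G=0$.

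**Assumption 2.1 (Regularity).** *We have $|r|\le R$, and $\mathbb E_s\|\psi_1\|^2\le\sigma^2$ for all nonterminal $s$. The policy has densities whose support is locally independent of $\theta$, and one-step expectations may be differentiated under the integral sign.*

The recursion for $V$, the derivative of total probability, and the derivative of that recursion give

$$\mathbb E_sV(S_1)=V(s),\qquad \mathbb E_s\psi_1=0,\qquad \mathbb E_s[V(S_1)\psi_1+G(S_1)]=G(s).\tag{1}$$

By backward induction, $|V|\le R$ and $\|G\|\le LR\sigma$.

**Tree sampling with kernel β.** The root $\varnothing$ has history $x$. A vertex $v$ with history $s_v$ draws a finite count $N_v$ from $\beta$, and obtains its children by $N_v$ independent steps from $s_v$. Every draw uses fresh randomness. We require $N_\varnothing\ge2$, and $N_v=0$ exactly when $s_v$ is terminal. The tree is therefore finite, although its expected size may be infinite.

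Write $v\preceq u$ if $v$ is $u$ or an ancestor of $u$, and $\psi(e)$ for the score on an edge $e$. The weights and value estimates are

$$w(v)=\prod_{u\prec v}\frac1{N_u},\qquad \widehat V_v=\sum_{\text{leaves }\ell\succeq v}\frac{w(\ell)}{w(v)}\,r(s_\ell).$$

**Baselines with anchor map α.** The *forks* $\mathcal V^{\mathrm f}$ are the vertices with $N_v\ge2$. Some forks, always including the root, are designated *anchors*, and $\alpha(v)$ is the deepest anchor $\preceq v$. For nonterminal $v$, put

$$\rho_v=\frac{w(v)}{N_v\,w(\alpha(v))},\qquad \lambda_v=\frac{\rho_v}{1-\rho_v}.$$

Since $\alpha(v)$ is a fork, $0<\rho_v\le\frac12$ and $0<\lambda_v\le1$. With edges written as (parent, child), the estimator is

$$\widehat g_{\beta,\alpha}=\sum_{e=(v,u)}w(u)\,\frac{\widehat V_u-\widehat V_{\alpha(v)}}{1-\rho_v}\,\psi(e).\tag{2}$$

## 3 MAIN RESULTS

### 3.1 Unbiasedness

**Assumption 3.1 (Previsibility).** *When drawing $N_v$, the kernel $\beta$ reads only $s_v$ and the counts at strict ancestors of $v$. Whether $v$ is an anchor is determined by the data on the path to $v$, including $N_v$.*

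**Theorem 3.2 (Unbiasedness; Anonymous, 2026, Theorem 3.2).** *Under Assumptions 2.1 and 3.1, $\mathbb E\,\widehat g_{\beta,\alpha}=G(x)$.*

We obtain this in Lemma A.2, on the way to the variance.

### 3.2 Exact variance decomposition

**Chains and their noise.** A *chain* is a path from a fork down to the next fork or leaf. The chains partition the edges. Those leaving a fork with history $s$ are conditionally i.i.d. Each is a rollout from $s$, stopped at the first time $T\ge1$ at which the count drawn differs from one. If $\beta$ reads ancestral counts, this law also depends on the counts up to the fork, and we leave that dependence implicit in $\mathbb E_s$. Define

$$\delta=V(S_T)-V(s),\qquad \Psi=\sum_{t\le T}\psi_t,\qquad \gamma=G(S_T)-G(s).$$

For $\phi\in\mathbb R^d$ and $a\in\mathbb R$, let $\varepsilon(\phi,a)=\delta\phi+a\Psi+\delta\Psi+\gamma$. The *gradient noise* and *sibling noise* are

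$$C(s;\phi,a)=\mathbb E_s\|\varepsilon(\phi,a)\|^2,\qquad B(s)=\mathbb E_s\|\delta_1\Psi_2+\delta_2\Psi_1\|^2,$$

where the subscripts refer to two independent chains. Expanding the square gives $B(s)=2\,\mathbb E_s[\delta^2]\,\mathbb E_s\|\Psi\|^2+2\|\mathbb E_s[\delta\Psi]\|^2$.

**Prefix score and anchor offset.** The formula refers to an order of exploration. Begin with the root and its count, and call the revealed vertices without revealed children the *frontier*. Repeatedly select a fork on the frontier and reveal its chains, including the counts at their ends. The selection may be any function of the revealed data. Anonymous (2026) takes the first fork in a fixed ordering of vertex labels.

Let $\mathcal T'$ and $\mathcal L$ be the revealed subtree and its frontier at the moment $f$ is selected. Define

$$\phi_f=\sum_{\substack{e=(v,u)\in\mathcal T'\\ u\preceq f}}\psi(e)-\sum_{\substack{e=(v,u)\in\mathcal T'\\ u\not\preceq f,\ \alpha(v)\preceq f}}\lambda_v\psi(e),\tag{3}$$

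$$a_f=\frac1{1-\rho_f}\Bigg(V(s_f)-\sum_{u\in\mathcal L,\ u\succeq\alpha(f)}\frac{w(u)}{w(\alpha(f))}V(s_u)\Bigg).\tag{4}$$

**Theorem 3.3 (Exact gradient variance; Anonymous, 2026, Theorems 3.5 and F.3).** *Under Assumptions 2.1 and 3.1,*

$$\boxed{\mathrm{Var}(\widehat g_{\beta,\alpha})=\mathbb E\|\widehat g_{\beta,\alpha}-G(x)\|^2=\mathbb E\sum_{f\in\mathcal V^{\mathrm f}}\frac{w(f)^2}{N_f}\left[C(s_f;\phi_f,a_f)+\frac{(N_f-1)\rho_f^2}{2(1-\rho_f)^2}B(s_f)\right].}$$

Here $\mathrm{Var}$ is the trace of the covariance. Appendix A derives the theorem from the following representation.

### 3.3 The estimator as a product

Set $I_\varnothing=[0,1)$, and recursively cut $I_v$ into $N_v$ equal half-open intervals, one for each child. Then $I_v$ has length $w(v)$. Intervals are nested along paths and disjoint for incomparable vertices. To an edge $e=(v,u)$ attach the function

$$h_e=\frac{\mathbf 1_{I_u}-\rho_v\mathbf 1_{I_{\alpha(v)}}}{1-\rho_v}=\begin{cases}1&\text{on }I_u,\\ -\lambda_v&\text{on }I_{\alpha(v)}\setminus I_u,\\ 0&\text{elsewhere.}\end{cases}\tag{5}$$

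Integrals are with respect to Lebesgue measure on $[0,1)$, and $\langle F\rangle_v$ denotes the average of a function $F$ over $I_v$. Since $\rho_vw(\alpha(v))=w(u)$,

$$\int Fh_e=w(u)\,\frac{\langle F\rangle_u-\langle F\rangle_{\alpha(v)}}{1-\rho_v},\qquad \int h_e^2=(1+\lambda_v)w(u)\le2w(u).\tag{6}$$

**Proposition 3.4 (Product formula).** *Let $X=\sum_{\text{leaves }\ell}r(s_\ell)\mathbf 1_{I_\ell}$ and $Y=\sum_e\psi(e)h_e$. Then $\widehat g_{\beta,\alpha}=\int XY$.*

*Proof.* We have $\langle X\rangle_v=\widehat V_v$, so by (6), $\int Xh_e$ is the coefficient of $\psi(e)$ in (2). □

## 4 DESIGN IMPLICATIONS

Our proof of unbiasedness needs $h_e$ to be known before $e$ is sampled. It does not need that knowledge to come from the path to $e$.

**Proposition 4.1 (informal).** *Let the count and anchor status of each vertex depend on everything sampled so far, including rewards on other branches. If both are fixed before the first edge out of that vertex is drawn, the estimator remains unbiased (Appendix B).*

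> **Commitment Principle**: Branches may share a budget, provided no count is revised once its children start to be drawn.

Anonymous (2026) identifies two features of ARPO (Dong et al., 2025) that violate previsibility: a shared rollout budget and restarts at the root. Proposition 4.1 shows that budget sharing alone causes no bias. It does not cover restarts, which revise $N_\varnothing$, or the expansion of finished chains in Tree-GRPO (Ji et al., 2026).

## 5 RELATED WORK

**The original proof.** The only earlier proof of Theorem 3.3 that we know is that of Anonymous (2026). We retain its plan of summing martingale increments along an exploration, and its chain identities, which we reprove as Lemma A.1. Whenever a fork has been completed, our martingale equals theirs. The closed form of this martingale as a product, and its refinement to single chains, allow the following replacements.

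| Task | Anonymous (2026) | This paper |
|---|---|---|
| Define the estimator on a partial tree | Four families of truncated quantities, indexed by cuts (Appendix D.3) | One integral, (7) |
| Compute its increments | Cut-increment identity, then new advantages within a fork region (Proposition E.1, Lemma F.2) | Product rule, (8) |
| Obtain the sibling term | Orthogonality of single and pair terms, by cases (Lemma F.2) | Variance of an i.i.d. sum |
| Allow unbounded trees | A dominating variable uniform over cuts (Lemma D.2) | Orthogonal score increments, (10) |

That paper also proves unbiasedness by a separate backward induction with auxiliary cuts (Theorem E.2). The induction gives a conditional statement about subtrees, which the two theorems above do not require.

**Other analyses of group and tree estimators.** Zhou et al. (2026) treat independent completions as a U-statistic. Lee (2027) corrects the bias of centered rewards on trees of fixed shape. Lu et al. (2026) show that branch-weighted sums are unbiased under prefix-measurable branching. He et al. (2026) compute the variance of a sibling advantage, and Khomich et al. (2026) decompose the variance of a local gradient contribution. None of these results gives Theorem 3.3.

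**Splitting and classical ingredients.** Aristoff (2018) uses a martingale to obtain unbiasedness and an exact variance for linear statistics under splitting, and allows allocation to depend on the whole past. Proposition 4.1 is the analogous unbiasedness statement for an estimator that is bilinear in rewards and scores. For independent completions, Proposition 3.4 is the familiar reading of the leave-one-out estimator as a sample covariance (see Richter et al., 2020). Up to scaling, each $h_e$ is an unbalanced Haar function (Girardi & Sweldens, 1997), although we use no wavelet theory. Assigning each pair of samples to its later member is a standard way to turn a quadratic form into a martingale (Hall, 1984; de Jong, 1987).

## 6 CONCLUSION

The tree estimator is the integral of a product of two martingales, and its variance decomposition comes from expanding that product one chain at a time. Unbiasedness needs only that weights be committed before the corresponding draws. The separation into $C$ and $B$ also uses that sibling chains are i.i.d., so we do not claim it for the wider class of samplers in Section 4.

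## AI USE STATEMENT

This paper was written by an AI system. The proofs have not been formally verified, and no experiments were run.

## REFERENCES

Anonymous. When does branching pay? An exact variance analysis of tree-structured policy gradients. Under review at ICLR 2027, 2026.

David Aristoff. Analysis and optimization of weighted ensemble sampling. *ESAIM: Mathematical Modelling and Numerical Analysis*, 52(4):1219–1238, 2018.

Peter de Jong. A central limit theorem for generalized quadratic forms. *Probability Theory and Related Fields*, 75:261–277, 1987.

Guanting Dong et al. Agentic reinforced policy optimization, 2025. arXiv:2507.19849.

Maria Girardi and Wim Sweldens. A new class of unbalanced Haar wavelets that form an unconditional basis for $L_p$ on general measure spaces. *Journal of Fourier Analysis and Applications*, 3(4):457–474, 1997.

Peter Hall. Central limit theorem for integrated square error of multivariate nonparametric density estimators. *Journal of Multivariate Analysis*, 14(1):1–16, 1984.

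Bowei He, Yankai Chen, Xiaokun Zhang, and Xue Liu. Branching policy optimization: Sandbox-native language agent reinforcement learning, 2026. arXiv:2607.14171.

Yuxiang Ji et al. Tree search for LLM agent reinforcement learning, 2026. arXiv:2509.21240.

Nikita Khomich, Leopold Hermansson, and Ido Hakimi. EPIG-Tree: Compute-optimal branching for gradient-efficient reinforcement learning, 2026. arXiv:2609.20004.

Wouter Kool, Herke van Hoof, and Max Welling. Buy 4 REINFORCE samples, get a baseline for free! ICLR workshop paper, 2019.

Hyunsung Lee. Credit assignment when rollouts share a prefix, 2027. arXiv:2612.50673.

Junyu Lu et al. OPTS-TTPO: Enhancing finite-sample policy-gradient learning with tree search, 2026. arXiv:2609.40035.

Lorenz Richter, Ayman Boustati, Nikolas Nüsken, Francisco J. R. Ruiz, and Ömer Deniz Akyildiz. VarGrad: A low-variance gradient estimator for variational inference. In *Advances in Neural Information Processing Systems*, 2020.

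David Williams. *Probability with Martingales*. Cambridge University Press, 1991.

Hongyi Zhou et al. Demystifying group relative policy optimization: Its policy gradient is a U-statistic, 2026. arXiv:2603.01162.

## A THE EXACT VARIANCE DECOMPOSITION: PROOF

We use two textbook facts, applied coordinatewise (Williams, 1991, Chapters 10 and 12). First, a martingale keeps its mean at a bounded stopping time. Second, square-integrable martingale increments are orthogonal, and a martingale bounded in $L^2$ converges almost surely and in $L^2$.

### A.1 A single chain

**Lemma A.1 (Chain identities).** *We have $\mathbb E_s\delta=0$, $\mathbb E_s\Psi=0$, $\mathbb E_s[\delta\Psi+\gamma]=0$ and $\mathbb E_s\|\Psi\|^2\le L\sigma^2$.*

*Proof.* The counts drawn along a rollout do not alter the law of its next step. So by (1), the processes

$$V(S_t),\qquad \sum_{j\le t}\psi_j,\qquad V(S_t)\sum_{j\le t}\psi_j+G(S_t),$$

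stopped at $T\le L$, are martingales. Optional stopping gives $\mathbb E_s\delta=0$, $\mathbb E_s\Psi=0$ and $\mathbb E_s[V(S_T)\Psi+\gamma]=0$. Subtracting $V(s)\mathbb E_s\Psi=0$ from the last equation gives the third identity. Finally, $\Psi$ is a sum of $L$ orthogonal increments $\mathbf 1\{t\le T\}\psi_t$, each with second moment at most $\sigma^2$. □

### A.2 The product martingale

Reveal the chains of each selected fork one at a time, from left to right. Let $\mathcal F_n$ be the information available after $n$ chains, and let $\delta_n,\Psi_n,\gamma_n$ belong to the $n$-th chain.

Interior vertices of a chain have one child and are not anchors. Hence all edges $(v,u)$ of the $n$-th chain have the same interval $I_u$ and the same function (5). Call these $J_n$ and $h_n$, and let $w_n$ be the length of $J_n$. They depend only on the path to the selected fork and on the chain's position there, so they are $\mathcal F_{n-1}$-measurable. Once the tree is exhausted, take $J_n$ empty and the other quantities zero. Define

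$$\begin{gathered}X_n=V(x)+\sum_{k\le n}\delta_k\mathbf 1_{J_k},\qquad Y_n=\sum_{k\le n}\Psi_kh_k,\qquad Z_n=G(x)+\sum_{k\le n}\gamma_k\mathbf 1_{J_k},\\ M_n=\int(X_nY_n+Z_n).\end{gathered}\tag{7}$$

The sums in $X_n$ and $Z_n$ telescope along paths. If $v$ is the deepest revealed vertex with $z\in I_v$, then $X_n(z)=V(s_v)$ and $Z_n(z)=G(s_v)$. In particular, once the tree is exhausted, $(X_n,Y_n,Z_n)=(X,Y,0)$ and $M_n=\widehat g_{\beta,\alpha}$ by Proposition 3.4. At the start, $M_0=G(x)$.

Because $h_n=1$ on $J_n$, the product rule reads

$$M_n-M_{n-1}=\delta_n\int_{J_n}Y_{n-1}+\Psi_n\int X_{n-1}h_n+w_n(\delta_n\Psi_n+\gamma_n).\tag{8}$$

**Lemma A.2 (Mean and variance).** *We have*

$$\mathbb E\,\widehat g_{\beta,\alpha}=G(x),\qquad \mathbb E\|\widehat g_{\beta,\alpha}-G(x)\|^2=\mathbb E\sum_{n\ge1}\|M_n-M_{n-1}\|^2.\tag{9}$$

*Proof.* A point lies in at most $L$ of the intervals $J_k$, so $\sum_kw_k\le L$. For each $z$, the terms $\Psi_kh_k(z)$ are square-integrable martingale increments. Lemma A.1 and (6) therefore give

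$$\mathbb E\int\|Y_n\|^2=\sum_{k\le n}\mathbb E\Big[\|\Psi_k\|^2\int h_k^2\Big]\le L\sigma^2\,\mathbb E\sum_k2w_k\le2L^2\sigma^2.\tag{10}$$

Since $|X_n|\le R$ and $\|Z_n\|\le LR\sigma$, the sequence $(M_n)$ is bounded in $L^2$. In (8), $w_n$ and both integrals are $\mathcal F_{n-1}$-measurable, so $(M_n)$ is a martingale by Lemma A.1. It thus converges in $L^2$ to its eventual value $\widehat g_{\beta,\alpha}$. Constancy of the mean and orthogonality of the increments give (9). □

This proves Theorem 3.2.

### A.3 The contribution of a fork

*Proof of Theorem 3.3.* Condition on the information available when a fork $f$ is selected, and let $X',Y'$ be the current values of $X_n,Y_n$. Write $N=N_f$, $w=w(f)/N$ and $\lambda=\lambda_f$. Renumber the chains of $f$ as $1,\dots,N$. They are i.i.d., and their intervals $J_i\subset I_f$ have length $w$.

No strict descendant of $f$ has been revealed. So for a revealed vertex $v$, the interval $I_v$ contains $I_f$ if $v\preceq f$, and is disjoint from it otherwise. Comparing (5) with (3) shows that $Y'=\phi_f$ on $I_f$. Also $X'=\sum_{u\in\mathcal L}V(s_u)\mathbf 1_{I_u}$, so comparing (6) with (4) shows that $\int X'h_i=wa_f$.

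Just before chain $i$ is revealed, the two factors are $X'+\sum_{j<i}\delta_j\mathbf 1_{J_j}$ and $Y'+\sum_{j<i}\Psi_jh_j$. By (5), the function of each chain equals $-\lambda$ on the intervals of its siblings. The two integrals in (8) are therefore

$$w\Big(\phi_f-\lambda\sum_{j<i}\Psi_j\Big)\qquad\text{and}\qquad w\Big(a_f-\lambda\sum_{j<i}\delta_j\Big).$$

With $\varepsilon_i$ denoting $\varepsilon$ evaluated on chain $i$, the increment due to that chain is

$$w\Big[\varepsilon_i(\phi_f,a_f)-\lambda\sum_{j<i}(\delta_i\Psi_j+\delta_j\Psi_i)\Big].$$

Now hold chain $i$ fixed. The first term is then constant, and the $i-1$ summands are i.i.d. with mean zero by Lemma A.1, so the second moments add. Averaging over chain $i$, the increment has second moment

$$w^2\big[C(s_f;\phi_f,a_f)+(i-1)\lambda^2B(s_f)\big].$$

Summing over $i=1,\dots,N$ gives

$$\frac{w(f)^2}{N}\Big[C(s_f;\phi_f,a_f)+\frac{N-1}{2}\,\lambda^2B(s_f)\Big].\tag{11}$$

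Finally, group the nonnegative terms of the series in (9) by the first, second, and later selected forks. By the tower property, each group may be replaced by its conditional expectation (11). Since $\lambda=\rho_f/(1-\rho_f)$, this is the stated formula. □

Every cross term discarded in (9) and (11) vanishes because one factor has conditional mean zero given the other. The same proof therefore gives the covariance matrix, with outer products in place of squared norms in $C$ and $B$.

## B BRANCHING WITH SHARED INFORMATION: PRECISE STATEMENT

A *sequential sampler* grows the tree one edge at a time. Using everything seen so far, and possibly independent randomness, it selects a nonterminal vertex $v$ and draws a fresh step from $s_v$. Before the first draw at $v$, it commits to a finite count $N_v\ge1$ and to whether $v$ is an anchor. The root must be an anchor, and anchors must have $N_v\ge2$. The sampler continues until it has drawn exactly $N_v$ steps from every nonterminal vertex $v$. Counts are finite and depth is at most $L$, so it stops after finitely many draws.

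**Proposition B.1 (Unbiasedness under commitment).** *Under Assumption 2.1, for every sequential sampler, the estimator $\widehat g$ defined by (2) satisfies $\mathbb E\,\widehat g=G(x)$ and $\mathbb E\|\widehat g\|^2\le2LR^2\sigma^2$.*

*Proof.* Define (7) with single edges in place of chains, in the order they are drawn. Let $\mathcal F_{n-1}$ include all decisions made before the $n$-th draw. The interval $J_n$ and the function $h_n$ depend only on child positions, counts and anchor decisions that are already fixed, so they are $\mathcal F_{n-1}$-measurable.

Proposition 3.4, the telescoping, the bound $\sum_kw_k\le L$ and identity (8) hold for each realization as before. The conclusions of Lemma A.1 hold for a single edge by (1) and Assumption 2.1, with $\sigma^2$ in place of $L\sigma^2$. The proof of Lemma A.2 thus gives $\mathbb E\,\widehat g=G(x)$ and $\mathbb E\int\|Y_n\|^2\le2L\sigma^2$. The second claim follows from $\|\widehat g\|^2\le R^2\int\|Y\|^2$ and Fatou's lemma. □
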